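# WALKS, INSEPARABILITY AND CHAIN GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson proved that undirected graphs, and cyclic or acyclic directed graphs with latent and selection variables, are 'between separated' and 'co-connection determined'. He also proved that chain graphs have the second property under the Andersson-Madigan-Perlman interpretation. It follows that certain chain graphs are Markov equivalent to no directed graph, even with latent and selection variables.

A simpler, self-contained proof of these results is given, in their full generality. It rests on one observation: if a walk meets the conditioning set exactly at its colliders, then its successive observed vertices are equal or inseparable. Co-connection determination follows at once, for directed graphs and chain graphs together. Between separation follows by shortening the walk at repeated observed vertices, and nowhere else.

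## 1. Introduction

Chain graphs carry two well-known Markov properties, the LWF property (Lauritzen and Wermuth [5]; Frydenberg [2]) and the AMP property (Andersson, Madigan and Perlman [1]). It is natural to ask whether the resulting independences can always be explained by a directed graph, once feedback, latent variables and selection are allowed. Richardson [9] showed that they cannot. His two theorems say that, in a directed graph, separation of $X$ and $Y$ is governed by the vertices lying between them in an associated undirected graph.

The proof in [9] takes a d-connecting path that minimizes a specially defined size. It attaches disjoint directed paths to the colliders, and threads a sequence of inseparable vertices through the resulting tree. AMP chain graphs are handled by a second, independent argument.

The present proof uses walks in place of paths. Separation criteria based on walks are due to Studený [12], Shachter [11] and Koster [3]. For AMP chain graphs see Levitz, Perlman and Madigan [6] and Peña [8], and for a common framework see Lauritzen and Sadeghi [4]. The idea of treating an unobserved stretch as a single edge underlies inducing paths (Verma and Pearl [13]) and the marginalization of graphs (Koster [3]; Sadeghi [10]). What is contributed here is the short route from these ideas to Richardson's theorems. Every fact about walks that is used is proved below.

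Section 2 fixes the graphs and their Markov properties, and Section 3 introduces the walks. Section 4 states the theorems, proves them for undirected graphs, and draws the consequence for chain graphs. Section 5 compares the argument with the original, and Section 6 concludes. The remaining proofs are in Section 7.

## 2. Graphs and Markov Properties

The definitions in this section are those of [9]. Graphs are finite, and each edge joins two distinct vertices. Throughout, $X$ and $Y$ are distinct and lie outside the conditioning set.

### 2.1. UNDIRECTED AND DIRECTED GRAPHS

A *walk* is a sequence $\langle V_0,e_1,V_1,\ldots,e_n,V_n\rangle$ in which the edge $e_i$ joins $V_{i-1}$ and $V_i$. Vertices and edges may recur. A *path* is a walk with distinct vertices. The set $\mathrm{Anc}(\mathbf Z)$ consists of the vertices from which a directed path, possibly of length zero, leads to $\mathbf Z$.

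An inner occurrence $V_i$ $(0<i<n)$ is a *collider* if it has one of the forms

$$\rightarrow V_i\leftarrow,\qquad \rightarrow V_i\,-,\qquad -\,V_i\leftarrow,$$

and is a *non-collider* otherwise. The same vertex may occur in both roles. In a directed graph only the first form arises.

An undirected graph entails $X\perp\!\!\!\perp Y\mid\mathbf Z$ if $\mathbf Z$ *separates* $X$ and $Y$, that is, meets every path between them.

A directed graph may contain cycles, including cycles of length two. A path in it is *d-connecting* given $\mathbf Z$ if its colliders are in $\mathrm{Anc}(\mathbf Z)$ and its non-colliders are outside $\mathbf Z$. The graph entails $X\perp\!\!\!\perp Y\mid\mathbf Z$ if no such path joins $X$ and $Y$ (Pearl [7]).

Entailment is written $G\models X\perp\!\!\!\perp Y\mid\mathbf Z$, with a subscript when the Markov property needs naming.

### 2.2. LATENT AND SELECTION VARIABLES

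In $DG(\mathbf O,\mathbf S,\mathbf L)$ the vertices of a directed graph $DG$ are partitioned into observed, selection and latent variables. For $\{X,Y\}\cup\mathbf W\subseteq\mathbf O$,

$$DG(\mathbf O,\mathbf S,\mathbf L)\models X\perp\!\!\!\perp Y\mid\mathbf W\quad\text{means}\quad DG\models X\perp\!\!\!\perp Y\mid\mathbf W\cup\mathbf S.$$

For undirected graphs and chain graphs, $\mathbf O$ is the whole vertex set and $\mathbf S=\mathbf L=\emptyset$.

### 2.3. CHAIN GRAPHS

A *chain graph* $CG$ has directed and undirected edges, at most one for each pair of vertices, and no partially directed cycle.

**The AMP property.** Put $\mathbf A=\mathrm{Anc}(\{X,Y\}\cup\mathbf Z)$. The vertices of the *extended subgraph* $E$ are those reachable from $\mathbf A$ by undirected paths, including $\mathbf A$ itself. Its edges are the undirected edges among these vertices and the directed edges with both ends in $\mathbf A$.

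A *triplex* is an induced path on three vertices whose middle vertex is a collider. A *bi-flag* is a path $U\rightarrow C-D\leftarrow V$. The undirected graph $\mathrm{Aug}(E)$ is obtained by joining the two ends of every triplex and bi-flag of $E$, and dropping all directions. Then $CG\models_{AMP}X\perp\!\!\!\perp Y\mid\mathbf Z$ if $\mathbf Z$ separates $X$ and $Y$ in $\mathrm{Aug}(E)$.

**The LWF property.** This is needed only for an example. Take the subgraph induced by the vertices from which $\{X,Y\}\cup\mathbf Z$ can be reached without moving against an arrow. Join the ends of every induced path $U\rightarrow C_1-\cdots-C_k\leftarrow V$ $(k\geq1)$, and drop all directions. Then $CG\models_{LWF}X\perp\!\!\!\perp Y\mid\mathbf Z$ if $\mathbf Z$ separates $X$ and $Y$ in the result.

Two models are *Markov equivalent* if they entail the same independences.

## 3. Walks and their Traces

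A walk with no non-collider in $\mathbf Z$ will be called

- *open* given $\mathbf Z$ if all its colliders are in $\mathrm{Anc}(\mathbf Z)$;
- *tight* given $\mathbf Z$ if all its colliders are in $\mathbf Z$.

Tight walks are open, and subwalks of tight walks are tight. Unlike openness, tightness is a local condition: *it depends on $\mathbf Z$ only through which inner vertices of the walk belong to $\mathbf Z$.*

The *trace* of a walk is the sequence of its observed vertices, in order and with repetitions. To *cut* a walk at $V$ is to delete the part between two occurrences of $V$ and merge those occurrences.

**Example.** Consider the graph with edges $X\rightarrow C\leftarrow Y$ and $C\rightarrow V\rightarrow W$, where $C$ is latent and the other vertices are observed. The walk

$$X\rightarrow C\rightarrow V\rightarrow W\leftarrow V\leftarrow C\leftarrow Y$$

is tight given $\{W\}$. Its trace is $\langle X,V,W,V,Y\rangle$, and no set of observed vertices d-separates two successive terms. Cutting at $V$ leaves an open walk with trace $\langle X,V,Y\rangle$, which keeps this property. A further cut at the latent vertex $C$ yields a path, but destroys the property, since $X\perp\!\!\!\perp Y$. This is why the proof stops cutting before it reaches a path.

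## 4. Inseparability and the Two Theorems

Distinct observed vertices $U,V$ are *inseparable* in a model $G$ if there is no $\mathbf W\subseteq\mathbf O\setminus\{U,V\}$ with $G\models U\perp\!\!\!\perp V\mid\mathbf W$. The undirected graph $[G]^{\mathrm{Ins}}$ has vertex set $\mathbf O$, and its edges are the inseparable pairs. Under each property in Section 2, adjacent observed vertices are inseparable.

### 4.1. 'BETWEEN SEPARATED' MODELS

Let $\mathrm{Between}(X,Y)$ be the set of inner vertices of paths from $X$ to $Y$ in $[G]^{\mathrm{Ins}}$. The model $G$ is *between separated* if, for all $X,Y\in\mathbf O$ and $\mathbf W\subseteq\mathbf O\setminus\{X,Y\}$,

$$G\models X\perp\!\!\!\perp Y\mid\mathbf W\ \Longrightarrow\ G\models X\perp\!\!\!\perp Y\mid\mathbf W\cap\mathrm{Between}(X,Y).$$

**Theorem 1** (Richardson [9]) *The following models are between separated:*

**(i)** *undirected graphs;*

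**(ii)** *directed graphs $DG(\mathbf O,\mathbf S,\mathbf L)$, cyclic or acyclic.*

**Proof:** A path from $X$ to $Y$ in an undirected graph $G$ is also a path in $[G]^{\mathrm{Ins}}$. Hence it meets $\mathbf W$ if and only if it meets $\mathbf W\cap\mathrm{Between}(X,Y)$. This proves (i). Part (ii) is proved in Section 7. □

**Corollary 1** (Richardson [9]) *Let $CG_1$ be $A\rightarrow C-D\leftarrow B$, and let $CG_2$ have edges $A\rightarrow C$ and $B-C-D$. No $DG(\mathbf O,\mathbf S,\mathbf L)$ is Markov equivalent to $CG_1$ under the LWF property, or to $CG_2$ under the AMP property.*

**Proof:** Being between separated depends only on the entailed independences, so it suffices to show that both models lack the property.

In $CG_1$, $A\perp\!\!\!\perp B$ holds, and every statement involving $C$ or $D$ is tested in the cycle $A-C-D-B-A$. So $[CG_1]^{\mathrm{Ins}}$ is the path $A-C-D-B$, and $\mathrm{Between}(A,D)=\{C\}$. But $A$ and $D$ are separated by $\{B,C\}$ and not by $\{C\}$.

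In $CG_2$, $A\perp\!\!\!\perp B$ and $A\perp\!\!\!\perp D$ hold, since $A$ is isolated in the relevant extended subgraphs. Statements involving $C$ are tested in the graph with every edge except $B-D$. So $[CG_2]^{\mathrm{Ins}}$ is a star with centre $C$, and $\mathrm{Between}(B,D)=\{C\}$. But $B$ and $D$ are separated by $\{A,C\}$ and not by $\{C\}$. □

### 4.2. 'CO-CONNECTION DETERMINED' MODELS

Let $\mathrm{CoCon}(X,Y)$ be the set of vertices that are joined, in $[G]^{\mathrm{Ins}}$, to $X$ by a walk avoiding $Y$, and to $Y$ by a walk avoiding $X$. The model $G$ is *co-connection determined* if, for all $X,Y\in\mathbf O$ and $\mathbf W\subseteq\mathbf O\setminus\{X,Y\}$,

$$G\models X\perp\!\!\!\perp Y\mid\mathbf W\iff G\models X\perp\!\!\!\perp Y\mid\mathbf W\cap\mathrm{CoCon}(X,Y).$$

**Theorem 2** (Richardson [9]) *The following models are co-connection determined:*

**(i)** *undirected graphs;*

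**(ii)** *directed graphs $DG(\mathbf O,\mathbf S,\mathbf L)$, cyclic or acyclic;*

**(iii)** *chain graphs under the AMP property.*

**Proof:** The argument for Theorem 1(i) also gives (i), because $\mathrm{Between}(X,Y)\subseteq\mathrm{CoCon}(X,Y)$. Parts (ii) and (iii) are proved together in Section 7. □

The LWF property cannot be added to this list, since $\mathrm{CoCon}(A,D)=\{C\}$ in $CG_1$.

## 5. Discussion

### 5.1. COMPARISON WITH THE ORIGINAL PROOF

Lemmas 1–3 below are known facts about separation and do not mention inseparability. The detour in Lemma 1 appears in Studený [12, §5.1], and the rerouting to an endpoint in Peña [8, Lemma 1]. Lemma 2 is the usual step for turning a walk into a path (compare [4, Lemma 2] and [9, footnote 19]). Lemma 3 is the walk criterion of [3, 6, 8, 12].

The part specific to the two theorems consists of Lemma 4 and two short deductions. It replaces all of the following in [9]:

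- the size function, and the two path surgeries that establish disjointness (Lemma 1 there);
- the inductive construction of a sequence of inseparable vertices (Lemma 2 and Corollaries 1 and 2);
- the induction along an augmented path, and the edge-by-edge comparison of two augmented graphs (Lemmas 3 and 4).

In addition, the four implications in Theorem 2(ii) and (iii) become a single argument.

### 5.2. AMP CHAIN GRAPHS

The proof shows why AMP chain graphs satisfy only one of the theorems. In $CG_2$ the walk $B-C\leftarrow A\rightarrow C-D$ is tight given $\{C\}$. Cutting it at $C$ leaves $B-C-D$, which is not open. Thus Lemma 2 is the one step that fails.

On the other hand, the proof of Theorem 2 never uses the convention that $\mathbf S=\mathbf L=\emptyset$ for chain graphs. It therefore also covers AMP chain graphs with latent and selection variables, defined as in Section 2.2.

## 6. Conclusion

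Both theorems express the fact that the trace of a tight walk runs along the inseparability graph. Theorem 2 requires only that $X$ and $Y$ occur once each on the trace. Theorem 1 requires that no observed vertex be repeated, and in a directed graph this can be arranged by cutting.

## 7. Proofs

**Lemma 1** *In a directed graph or chain graph, suppose that some walk from $X$ to $Y$ has no non-collider in $\mathbf Z$ and has all its colliders in $\mathrm{Anc}(\{X,Y\}\cup\mathbf Z)$. Then some walk from $X$ to $Y$ is tight given $\mathbf Z$.*

**Proof:** Let $C$ be a collider outside $\mathbf Z$, and let $\delta$ be a shortest directed path from $C$ to $\{X,Y\}\cup\mathbf Z$.

- If $\delta$ ends in $\mathbf Z$, insert at $C$ a detour along $\delta$ and back.
- If $\delta$ ends at $Y$, replace the part of the walk after $C$ by $\delta$.
- If $\delta$ ends at $X$, replace the part before $C$ by $\delta$ reversed.

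In each case the chosen collider disappears, any new collider is in $\mathbf Z$, and all new non-colliders are outside $\mathbf Z$. So the hypothesis still holds, with fewer colliders outside $\mathbf Z$. Repeat until there are none. □

**Lemma 2** *In a directed graph, cutting a walk that is open given $\mathbf Z$ leaves a walk that is open given $\mathbf Z$.*

**Proof:** Suppose the cut merges $V_i=V_j=V$, where $i<j$. Only the merged occurrence needs checking, and only if it is inner. Its edges are then $e_i$ and $e_{j+1}$.

If one of these edges is directed out of $V$, then $V$ was already a non-collider at position $i$ or $j$, so $V\notin\mathbf Z$.

Otherwise $e_i$ points forwards along the original walk and $e_{j+1}$ points backwards. Let $e_{k+1}$ be the first backward edge after $e_i$. Then $V_k$ is a collider, and $V_i\rightarrow\cdots\rightarrow V_k$, possibly with $k=i$. Hence $V\in\mathrm{Anc}(\mathbf Z)$. □

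**Lemma 3** *A directed graph, or an AMP chain graph, fails to entail $X\perp\!\!\!\perp Y\mid\mathbf Z$ if and only if some walk from $X$ to $Y$ is tight given $\mathbf Z$.*

**Proof:** In a directed graph, Lemma 1 turns a d-connecting path into a tight walk. Repeated use of Lemma 2 turns a tight walk into a d-connecting path.

For a chain graph, let $\mathbf A$ and $E$ be as in Section 2.3. Given a path from $X$ to $Y$ in $\mathrm{Aug}(E)$ that avoids $\mathbf Z$, replace each edge by the edge, triplex or bi-flag of $E$ that produced it. The inserted vertices are colliders, so no non-collider of the resulting walk is in $\mathbf Z$. Each collider is the head of an arrow of $E$, and so is in $\mathbf A$. Lemma 1 now gives a tight walk.

Conversely, take a tight walk from $X$ to $Y$. From any arrow on it, move along the walk in the direction of that arrow for as long as the edges point that way. This ends at a collider or an endpoint, so both ends of the arrow are in $\mathbf A$. Each maximal undirected stretch begins at $X$ or at an end of an arrow, and hence in $\mathbf A$. Thus the walk lies in $E$.

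Two successive colliders are joined by an undirected edge, and each collider has at most one such edge on the walk. So a maximal run of colliders, with its two neighbours $U,V\notin\mathbf Z$, either has a single collider or has the form $U\rightarrow C-D\leftarrow V$. Unless $U$ and $V$ are equal or adjacent in $E$, this is a triplex or a bi-flag. Deleting all the colliders therefore leaves a sequence from $X$ to $Y$ that avoids $\mathbf Z$, with successive terms equal or adjacent in $\mathrm{Aug}(E)$. So $\mathbf Z$ does not separate $X$ and $Y$ there. □

In what follows, $G$ is a directed graph $DG(\mathbf O,\mathbf S,\mathbf L)$ or an AMP chain graph.

**Lemma 4** *If a walk is tight given $\mathbf W\cup\mathbf S$, where $\mathbf W\subseteq\mathbf O$, then successive terms of its trace are equal or inseparable in $G$.*

**Proof:** Let $U\neq V$ be successive terms. The subwalk between them is tight given $\mathbf W\cup\mathbf S$ and has no observed inner vertex. It is therefore tight given $\mathbf W'\cup\mathbf S$ for every $\mathbf W'\subseteq\mathbf O\setminus\{U,V\}$. By Lemma 3, $U$ and $V$ are inseparable. □

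**Theorem 1 (ii)** *Every $G=DG(\mathbf O,\mathbf S,\mathbf L)$ is between separated.*

**Proof:** Put $\mathbf W_0=\mathbf W\cap\mathrm{Between}(X,Y)$, and suppose that $G\not\models X\perp\!\!\!\perp Y\mid\mathbf W_0$. By Lemma 3 some walk from $X$ to $Y$ is tight given $\mathbf W_0\cup\mathbf S$. Cut it at observed vertices until no observed vertex is repeated. By Lemma 2 the resulting walk $\omega$ is open given $\mathbf W_0\cup\mathbf S$.

A cut at an observed vertex creates no new pair of successive terms in the trace. Hence, by Lemma 4, the trace of $\omega$ is a path from $X$ to $Y$ in $[G]^{\mathrm{Ins}}$. Every vertex of $\mathbf W$ on $\omega$ is therefore in $\mathbf W_0$, so no non-collider of $\omega$ is in $\mathbf W\cup\mathbf S$. Its colliders are in $\mathrm{Anc}(\mathbf W_0\cup\mathbf S)\subseteq\mathrm{Anc}(\mathbf W\cup\mathbf S)$. Thus $\omega$ is open given $\mathbf W\cup\mathbf S$, and Lemma 2 reduces it to a d-connecting path. So $G\not\models X\perp\!\!\!\perp Y\mid\mathbf W$. □

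**Theorem 2 (ii), (iii)** *Every $DG(\mathbf O,\mathbf S,\mathbf L)$ and every AMP chain graph is co-connection determined.*

**Proof:** Let $\mathbf W_1,\mathbf W_2$ be the sets $\mathbf W$ and $\mathbf W\cap\mathrm{CoCon}(X,Y)$, in either order, and suppose that $G\not\models X\perp\!\!\!\perp Y\mid\mathbf W_1$. By Lemma 3 some walk from $X$ to $Y$ is tight given $\mathbf W_1\cup\mathbf S$. Pass to a subwalk from $X$ to $Y$ on which these two vertices occur only at the ends.

By Lemma 4, the trace joins each observed inner vertex, in $[G]^{\mathrm{Ins}}$, to $X$ avoiding $Y$ and to $Y$ avoiding $X$. All these vertices are therefore in $\mathrm{CoCon}(X,Y)$, where $\mathbf W_1$ and $\mathbf W_2$ agree. So the same walk is tight given $\mathbf W_2\cup\mathbf S$, and $G\not\models X\perp\!\!\!\perp Y\mid\mathbf W_2$ by Lemma 3. □
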